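# On the Worst-Case Number of Block Solves for Elliptic PDE-Constrained Optimization Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Zhang and Huang (J. Comput. Math. 32 (2014) 272–283) estimated the convergence of GMRES with two preconditioners of Bai that solve only with the mass matrix. We determine how fast *any* block preconditioned method can converge when the stiffness matrix is symmetric positive definite and the control and observation matrices may differ. The method may be adaptive and randomized. It may multiply and solve exactly with every complex linear combination of the blocks, but has no other access to them.

For every class of matrices defined by convex spectral hypotheses, imposed up to a factor two, the worst-case number of solves has order $\sigma\ln(1/\varepsilon)$. Here $\varepsilon\le1/10$ is the relative error and $\sigma$ is an explicit invariant of the hypotheses, assumed finite and at least 150. A block-diagonal preconditioner attains this order. For the classes defined by the standard inequalities for limited observation, boundary control, and independent control and observation regions, $\sigma$ has order $\beta^{-1/4}$, $\beta^{-1/3}$ and $\beta^{-1/2}$ on fine meshes, where $\beta$ is the regularization parameter. Hence no $\beta$-robust block method exists for these classes.

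We also prove a lower bound of order $\beta^{-1/8}$ for bilinear elements on the unit square. It uses $\beta$-dependent regions and applies to subspace methods built from nonnegative combinations of the blocks.

*Mathematics subject classification:* 65F08, 65F10, 65Y20.

*Key words:* PDE-constrained optimization, Block preconditioner, Parameter robustness, Lower bound, Convergence factor.

## 1. Introduction

Block preconditioning reduces the optimality system of a control problem to sub-systems of the size of a single partial differential equation. A basic question is how many such sub-systems have to be solved. Consider the problem

$$\min_{u,f}\ J=\frac12\|u-u_*\|^2_{L^2(\omega_o)}+\beta\|f\|^2_{L^2(\omega_c)},\tag{1.1}$$

$$\text{subject to}\quad-\nabla^2u=\chi_{\omega_c}f\ \text{ in }\Omega,\qquad u=0\ \text{ on }\partial\Omega,\tag{1.2}$$

where $\Omega$ is a bounded domain, $\omega_o$ is the observation region and $\omega_c$ is the control region. A Galerkin discretization gives

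$$\begin{pmatrix}2\beta M_c&0&-M_c\\0&M_o&K\\-M_c&K&0\end{pmatrix}\begin{pmatrix}f\\u\\\lambda\end{pmatrix}=\begin{pmatrix}0\\g_1\\g_2\end{pmatrix}.\tag{1.3}$$

Here $K\in\mathbb R^{m\times m}$ is the stiffness matrix, and $M$, $M_o$, $M_c$ denote the mass matrices of $\Omega$, $\omega_o$, $\omega_c$. Substituting $f=\lambda/(2\beta)$ leaves

$$\mathcal Ax\equiv\begin{pmatrix}A&K\\K&-B\end{pmatrix}\begin{pmatrix}u\\\lambda\end{pmatrix}=g,\qquad A=M_o,\quad B=\frac{M_c}{2\beta}.\tag{1.4}$$

Throughout, $K$ is symmetric positive definite and $A,B$ are symmetric positive semidefinite.

For $M_o=M_c=M$, Bai [1] introduced block-counter-diagonal and block-counter-triangular preconditioners, which avoid solves with $K$. The latter, $P_{BCT}$, is the matrix in (1.3) with its $(1,1)$ block deleted. Zhang and Huang [17] derived GMRES convergence estimates for both, which are effective when $\beta M^{-1}KM^{-1}K$ has small spectral radius. If solves with combinations of $K$ and $M$ are allowed, the convergence can be made independent of $\beta$ and of the mesh size $h$ [2, 10, 13, 18].

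Less is known when $M_o\ne M_c$. The general bounds for the preconditioners in [6, 11, 12] depend on the regularization. The robust preconditioners for limited observation in [3, 7] use a fourth-order operator instead of a combination of the blocks. It is natural to ask whether a better arrangement of the blocks would restore robustness and, if not, what the best possible rate is. To answer this, we specify the methods and the hypotheses.

**Definition 1.1.** Put $M_1=A$ and $M_2=B$, and let $M_3,\dots,M_r$ be any further symmetric positive semidefinite matrices, such as $M$. A *block method of width $q$* is given $g$ and proceeds in rounds. In each round it selects $q$ vectors $v\in\mathbb R^m$. For **every**

$$G\in\operatorname{span}_{\mathbb C}\{I,K,M_1,\dots,M_r\}\tag{1.5}$$

it receives $Gv$ and, if $G$ is nonsingular, $G^{-1}v$. The selected vectors and the output $\hat x\in\mathbb R^{2m}$ are arbitrary measurable functions of $g$, the earlier answers and a random seed. The width does not depend on $m$.

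This covers Krylov subspace methods with block-diagonal, block-triangular, counter-triangular or splitting preconditioners whose factors are of the form (1.5). Variable and complex shifts are allowed.

**Definition 1.2.** Let $W\subset[0,\infty)^r$ be convex. The class $\mathcal C(W)$ consists of all tuples $(K,M_1,\dots,M_r)$, of any order, such that for every real $v\ne0$

$$\Big(\frac{v^TM_1v}{v^TKv},\dots,\frac{v^TM_rv}{v^TKv}\Big)\in\theta W\quad\text{for some }\theta\in[\tfrac12,2].$$

Any collection of Poincaré, inverse, trace and inclusion inequalities defines such a set $W$. Put

$$\sigma_i=\sup_{w\in W}\frac{w_i}{1+w_1w_2}\quad(i=1,2),\qquad\sigma=\sqrt{\sigma_1\sigma_2},\qquad t=\sqrt{\sigma_1/\sigma_2},\tag{1.6}$$

$$P=\operatorname{diag}(A+tK,\ B+t^{-1}K).\tag{1.7}$$

Let $k_*(W,q,\varepsilon)$ be the least $k$ such that some block method of width $q$ achieves

$$\|\hat x-x\|_P\le\varepsilon\|x\|_P\tag{1.8}$$

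in $k$ rounds, with probability at least $2/3$, for each tuple in $\mathcal C(W)$ and each $g$. Here $\|x\|_P^2=x^TPx$. Our main result is the following.

**Theorem 1.1.** *Let $W\subset[0,\infty)^r$ be convex with $0<\sigma_1,\sigma_2<\infty$. Let $q\ge2$ and $0<\varepsilon<1/3$. If $\sigma\ge150$, then*

$$\frac{\sigma}{100}\ln\frac1{3\varepsilon}-1\ \le\ k_*(W,q,\varepsilon)\ \le\ 4\Big\lceil(1+\sigma)\ln\frac2\varepsilon\Big\rceil.\tag{1.9}$$

*The upper bound holds for every $\sigma$. It is attained by a deterministic method of width two that solves only with the two blocks of $P$.*

**Remark 1.1.** A family of such classes therefore admits a robust block method if and only if $\sigma$ is bounded on the family. Since $q$ is arbitrary, performing many solves in parallel does not change the order of the number of rounds.

**Remark 1.2.** Some tolerance $\theta$ in Definition 1.2 is necessary. Under an exact linear relation between $K$, $A$ and $B$, a $2\times2$ generalized Schur decomposition reduces (1.4) to two complex solves.

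**Remark 1.3.** The upper bound is the easier half. The form of $P$ is that of [18], and similar blocks occur in [6].

The closest lower bounds concern matrix–vector products [5, 8], or allow proximal steps for individual summands or diagonal blocks [15, 16]. They do not allow solves with combinations that contain the coupling matrix $K$. We use their ideas of a long chain and of hidden random rotations. The new ingredient is a chain on which the inverse of *every* nonsingular matrix (1.5) is block tridiagonal, while $\mathcal A^{-1}$ decays slowly. The cancellation behind it resembles the Aharonov–Bohm cages of [14].

Section 2 proves Theorem 1.1. Section 3 evaluates $\sigma$ for standard hypotheses, identifies a class on which $P_{BCT}$ is optimal, and gives two lower bounds for discretizations of (1.1)–(1.2) itself. Section 4 concludes.

## 2. The Convergence Analysis for Block Methods

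### 2.1. Convergence with the block-diagonal preconditioner

**Theorem 2.1.** *Let $0<\sigma_1,\sigma_2<\infty$. For every tuple in $\mathcal C(W)$, the eigenvalues $\eta$ of $P^{-1}\mathcal A$ are real and satisfy*

$$\frac1{1+2\sigma}\le|\eta|\le1.$$

*Proof.* Congruence with $\operatorname{diag}(t^{-1/2}I,t^{1/2}I)$ replaces $(A,B)$ by $(A/t,tB)$. We may thus assume $t=1$ and $\sigma_1=\sigma_2=\sigma$. If $v^TKv=1$, Definition 1.2 shows that $a=v^TAv$ and $b=v^TBv$ satisfy

$$\max\{a,b\}\le2\sigma(1+ab).\tag{2.1}$$

The matrix $P^{-1}\mathcal A$ is self-adjoint in the $P$-inner product, and $P\pm\mathcal A$ are positive semidefinite. Hence $\eta\in[-1,1]$.

Let $(u,\lambda)$ be an eigenvector. If $\eta=0$, then $u^TAu+\lambda^TB\lambda=0$. This gives $Au=B\lambda=0$ and then $u=\lambda=0$, which is impossible.

Now let $0<\eta<1$ and put $G=\eta K+(1+\eta)B$. The eigenvalue equations are

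$$\big((1-\eta)A-\eta K\big)u+K\lambda=0,\qquad Ku=G\lambda.$$

Thus $u\ne0$. Normalize $u^TKu=1$ and take $v=u$ in (2.1). The Cauchy–Schwarz inequality gives $u^TKG^{-1}Ku\ge1/(u^TGu)$, so

$$(1-\eta)a-\eta+\frac1{\eta+(1+\eta)b}\le0.$$

Clearing the denominator, we obtain

$$(1-\eta^2)(1+ab)+\eta(1-\eta)a\le\eta(1+\eta)b.$$

Therefore $(1-\eta)/\eta\le b/(1+ab)\le2\sigma$. The substitution $(u,\lambda)\mapsto(\lambda,-u)$ exchanges $A$ and $B$ and changes the sign of $\eta$, which settles the negative eigenvalues. □

By Theorem 2.1, a scaled Chebyshev polynomial of degree $j$ in $\eta^2$ gives a polynomial $p$ with $p(0)=1$ and

$$\|p(P^{-1}\mathcal A)\|_P\le2\Big(\frac\sigma{1+\sigma}\Big)^j\le2e^{-j/(1+\sigma)}.$$

The vector $\hat x=x-p(P^{-1}\mathcal A)x$ is computed from $g$ with $2j$ applications of $P^{-1}$ and $2j-1$ products with $\mathcal A$. Each takes one round of width two. This proves the upper bound in (1.9). The same polynomial bounds the relative residual of MINRES in the $P^{-1}$-norm.

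### 2.2. A lower bound for all block methods

Fix two points $w',w''\in[0,\infty)^r$, and denote their first two coordinates by $(a_1,b_1)$ and $(a_2,b_2)$. Put

$$d_i=1+a_ib_i,\qquad s=\sqrt{\frac{a_1b_2}{d_1d_2}}.\tag{2.2}$$

With the unit vectors $e_1,\dots,e_4$ of $\mathbb R^4$, define

$$D_i=\operatorname{diag}(w_i',w_i',w_i'',w_i''),\quad K_0=I_4+\frac16\begin{pmatrix}0&I_2\\I_2&0\end{pmatrix},\quad E=(e_2+e_3)(e_1-e_4)^T.$$

Let $U_1,\dots,U_{n-1}$ be orthogonal matrices of order $N$. Let $S$ be the $n\times n$ block matrix whose $(j+1,j)$ block is $U_j$ and whose other blocks vanish. The matrices used in the lower bound have order $m=4nN$ and are

$$K=I\otimes K_0+\tfrac16\,(S\otimes E+S^T\otimes E^T),\qquad M_i=I\otimes D_i.\tag{2.3}$$

**Lemma 2.1.** *The matrices (2.3) have the following properties.*

1. *$\|K-I\|_2\le\frac12$. If $w',w''\in W$, the tuple belongs to $\mathcal C(W)$.*
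2. *Every matrix (1.5), and its inverse when it exists, has the form*

$$I\otimes C_1+S\otimes C_2+S^T\otimes C_3+SS^T\otimes C_4+S^TS\otimes C_5,\tag{2.4}$$

*with $C_i\in\mathbb C^{4\times4}$ independent of $U_1,\dots,U_{n-1}$.*

*Proof.* Since $E^2=0$, the square of $S\otimes E+S^T\otimes E^T$ is $SS^T\otimes EE^T+S^TS\otimes E^TE$. The two summands have orthogonal ranges and norm at most 4. Hence $\|K-I\|_2\le(1+2)/6$. For a unit vector $v$, the point $(v^TM_iv)_i$ is a convex combination of $w'$ and $w''$. This proves the first assertion.

A matrix (1.5) can be written as

$$G=I\otimes G_0+\tau(S\otimes E+S^T\otimes E^T),\qquad G_0=\begin{pmatrix}c_1I_2&\tau I_2\\\tau I_2&c_2I_2\end{pmatrix},$$

with $c_1,c_2,\tau\in\mathbb C$. If $G_0$ is nonsingular, then

$$(e_1-e_4)^TG_0^{-1}(e_2+e_3)=\frac{-\tau+\tau}{c_1c_2-\tau^2}=0.$$

Since $G_0^T=G_0$, it follows that

$$EG_0^{-1}E=E^TG_0^{-1}E^T=0.\tag{2.5}$$

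First take $N=1$ and $U_j=1$, and call the resulting shift $S_0$. For $(c_1,c_2,\tau)$ near $(1,1,0)$, expand $G^{-1}$ in a Neumann series about $I\otimes G_0$. By (2.5), only terms in which $S_0$ and $S_0^T$ alternate survive. Since $S_0S_0^TS_0=S_0$, all these terms lie in the linear space (2.4).

The adjugate of $G$ is a polynomial in $(c_1,c_2,\tau)$ that lies in this space on an open set. It therefore lies in it for all parameters.

In the general case, $S=Z(S_0\otimes I_N)Z^T$ with $Z=\operatorname{diag}(I,U_1,U_2U_1,\dots)$. So (2.4) holds with the same matrices $C_i$. □

The matrices $SS^T$ and $S^TS$ do not depend on the $U_j$. Thus all answers in one round can be computed from products of $S$ and $S^T$ with $4q$ vectors chosen at the start of the round.

Next we show that the cancellation (2.5) does not carry over to the coupled system. Define

$$K(z)=K_0+\frac{z^{-1}E+zE^T}6=I_4+\frac16\begin{pmatrix}0&z&1+z&0\\z^{-1}&0&0&1-z^{-1}\\1+z^{-1}&0&0&-z^{-1}\\0&1-z&-z&0\end{pmatrix}$$

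and

$$\mathcal A(z)=\begin{pmatrix}D_1&K(z)\\K(z)&-D_2\end{pmatrix}\equiv\mathcal A_0+z^{-1}\mathcal A_1+z\mathcal A_1^T.$$

**Lemma 2.2.** *If $s\ge135$, then $\mathcal A(\rho)$ is singular for some $\rho\in[e^{-90/s},1)$.*

*Proof.* For $I,J\subset\{1,2,3,4\}$, let $a_I$ and $b_J$ be the products of the corresponding diagonal entries of $D_1$ and $D_2$. When $|I|=|J|$, let $\Delta_{IJ}$ be the minor of $K(z)$ obtained by deleting rows $I$ and columns $J$; the empty minor is 1. Expansion in the diagonal entries gives

$$\det\mathcal A(z)=\sum_{|I|=|J|}a_Ib_J\,\Delta_{IJ}\Delta_{JI}.\tag{2.6}$$

Since $K(1)$ is symmetric positive definite, $\det\mathcal A(1)>0$.

Let $\frac12\le z\le1$. The terms with $(I,J)=(\{1,2\},\{3,4\})$ and $(\{3,4\},\{1,2\})$ add up to

$$-6^{-4}(z-z^{-1})^2(a_1^2b_2^2+a_2^2b_1^2)\le-6^{-4}(z-z^{-1})^2s^4d_1^2d_2^2.$$

In every other term, $a_Ib_J$ has one of two forms:

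- $(a_1b_1)^i(a_2b_2)^j$ with $i,j\le2$;
- $a_1b_2$ or $a_2b_1$, multiplied by $(a_1b_1)^i(a_2b_2)^j$ with $i,j\le1$.

We have $a_1b_2=s^2d_1d_2$ and $a_2b_1\le d_1d_2/(a_1b_2)=s^{-2}$. Hence $a_Ib_J\le s^2d_1^2d_2^2$ in both cases.

Moreover, $\|K(z)\|_F^2=4+(1+z^2+z^{-2})/9<4.6$. The Cauchy–Schwarz inequality and the Cauchy–Binet formula therefore give

$$\sum|\Delta_{IJ}\Delta_{JI}|\le\sum\Delta_{IJ}^2=\det\big(I_4+K(z)K(z)^T\big)\le\Big(1+\frac{\|K(z)\|_F^2}4\Big)^4<25.$$

Consequently,

$$\det\mathcal A(z)<s^2d_1^2d_2^2\big(25-6^{-4}s^2(z-z^{-1})^2\big).$$

At $z=e^{-90/s}\ge e^{-2/3}>\frac12$ we have $|z-z^{-1}|\ge180/s$, so the determinant is negative. The intermediate value theorem completes the proof. □

We now let the $U_j$ be independent and Haar distributed. Fix a unit vector $v_1\in\mathbb R^N$ and put $v_{j+1}=U_jv_j$. The next lemma says that a method learns essentially one new vector $v_j$ per round.

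**Lemma 2.3.** *Suppose that a deterministic algorithm runs for $k$ rounds, and in each round obtains the products of $S$ and $S^T$ with $4q$ vectors chosen at the start of that round. Let $\bar v_j$ be the conditional expectation of $v_j$ given all answers. If $n\ge k+2$ and $N>L:=8qnk$, then*

$$\|\bar v_j\|_2\le\|\bar v_{k+2}\|_2\quad(j\ge k+2),\qquad\mathbb E\|\bar v_{k+2}\|_2^2\le\frac{L^2}{N-L}.$$

*Proof.* A round consists of at most $8qn$ elementary queries $U_jy$ or $U_j^Ty$. Within each round, reveal the answers one at a time in order of decreasing $j$.

At any moment $U_j$ is known on a subspace $X_j$ of dimension at most $L$. Conditionally on the answers, the $U_j$ are independent, and $U_j$ is a Haar isometry from $X_j^\perp$ onto $(U_jX_j)^\perp$. This follows by induction from the invariance of Haar measure, since each query is determined by the past and involves a single $U_j$; compare [5, Theorem 3.1].

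Let $\Pi_j$ be the orthogonal projector onto $X_j$. The current conditional expectations are

$$\bar U_j=U_j\Pi_j,\qquad\bar v_i=\bar U_{i-1}\cdots\bar U_1v_1.$$

In particular, $\|\bar v_i\|_2$ is nonincreasing in $i$.

An informative query to $U_j$ or $U_j^T$ adds a term $p\tilde p^T$ to $\bar U_j$, where $p$ and $\tilde p$ are unit vectors. One of them is determined by the past. The other is uniform on the unit sphere of a subspace of dimension at least $N-L$. For $i\ge j+2$, the resulting increment of $\bar v_i$ has norm at most

$$\min\{\|\Pi_{j+1}p\|_2,\ |\tilde p^T\bar v_j|\}.$$

Its mean square is thus at most $L/(N-L)$. Because $\bar v_i$ is a martingale, the query increases $\mathbb E\|\bar v_i\|_2^2$ by at most this amount.

Let $\phi_\ell$ be the value of $\mathbb E\|\bar v_{\ell+2}\|_2^2$ after round $\ell$, so that $\phi_0=0$. In round $\ell$, pause when the queries with $j\ge\ell+1$ have been answered. The vector $\bar v_{\ell+1}$ has not yet changed in this round. Hence at this moment

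$$\mathbb E\|\bar v_{\ell+2}\|_2^2\le\mathbb E\|\bar v_{\ell+1}\|_2^2=\phi_{\ell-1}.$$

The remaining queries have $j\le\ell$. Therefore $\phi_\ell\le\phi_{\ell-1}+8qnL/(N-L)$, and summation gives the result. □

**Theorem 2.2.** *Let $s\ge135$, let $t>0$ in (1.7) be arbitrary, and suppose that $3\varepsilon\le e^{-90(k+1)/s}$. For every $q$ there are $n$, $N$ and $g$ with the following property. Every block method of width $q$ with $k$ rounds achieves (1.8) with probability less than $2/3$ on some tuple (2.3).*

*Proof.* Order the unknowns so that

$$\mathcal A=I\otimes\mathcal A_0+S\otimes\mathcal A_1+S^T\otimes\mathcal A_1^T.$$

Put $P_0=\operatorname{diag}(D_1+tI_4,D_2+t^{-1}I_4)$, and let $\|\cdot\|_0$ be the norm induced by $I\otimes P_0$. By Lemma 2.1,

$$\tfrac12\|\cdot\|_0^2\le\|\cdot\|_P^2\le\tfrac32\|\cdot\|_0^2.$$

Take $\rho$ from Lemma 2.2, and a real null vector $\xi$ of $\mathcal A(\rho)$ with $\xi^TP_0\xi=1-\rho^2$. Let $y$ have the blocks

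$$y_j=\rho^{j-1}v_j\otimes\xi,\qquad j=1,\dots,n.$$

Then $\|y\|_0^2=1-\rho^{2n}$. All blocks of $\mathcal Ay$ vanish except the first, $-\rho^{-1}v_1\otimes\mathcal A_1\xi$, and the last, $-\rho^nv_n\otimes\mathcal A_1^T\xi$.

Let $g$ consist of this first block, followed by zeros. It does not depend on the $U_j$. Theorem 2.1, applied to the segment $[w',w'']$, bounds $\mathcal A^{-1}$ uniformly in $n$, $N$ and the $U_j$. Hence $x=\mathcal A^{-1}g$ satisfies

$$\|x-y\|_0\le C\rho^n,\tag{2.7}$$

with $C$ independent of these quantities.

Denote restriction to the blocks $j\ge k+2$ by a prime, and put

$$R=\|y'\|_0=(\rho^{2k+2}-\rho^{2n})^{1/2}.$$

If (1.8) holds, then

$$\|\hat x-x\|_0\le\sqrt3\,\varepsilon\|x\|_0\le3^{-1/2}\rho^{k+1}\|x\|_0.$$

Since $3^{-1/2}<3/5$, by (2.7) we can fix $n$, independently of $N$, so that (1.8) implies $\|\hat x'-y'\|_0\le3R/5$. Let $X$ be the cosine of the angle between $\hat x'$ and $y'$ in this norm, with $X=0$ if $\hat x'=0$. Then (1.8) implies $X\ge4/5$.

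Suppose that a method succeeds with probability at least $2/3$ on every tuple (2.3). By averaging, we can fix its seed so that it succeeds with probability at least $2/3$ for Haar distributed $U_j$. Then

$$\mathbb EX\ge\frac23\cdot\frac45-\frac13=\frac15.$$

By Lemma 2.1, the method can be simulated by an algorithm of the kind in Lemma 2.3. Conditioning on the answers to that algorithm, which determine $\hat x$, gives

$$\mathbb EX\le\frac1R\,\mathbb E\big\|\mathbb E[y'\mid\text{answers}]\big\|_0\le\mathbb E\|\bar v_{k+2}\|_2\le\frac L{\sqrt{N-L}}.$$

This is a contradiction when $N>25L^2+L$. □

*Proof of Theorem 1.1.* The upper bound was proved in Section 2.1. By (1.6) and (2.2), we can choose $w',w''\in W$ with $s\ge0.9\sigma\ge135$. The tuples (2.3) then belong to $\mathcal C(W)$. By Theorem 2.2, a successful method with $k$ rounds must satisfy $e^{-100(k+1)/\sigma}<3\varepsilon$. This is the lower bound. □

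**Remark 2.1.** With $P_0=I_8$, the same proof gives the lower bound for the Euclidean error.

The bound also survives if the method may apply $\varphi(G_1^{-1}G_2)G_1^{-1}$, where $G_1,G_2$ are of the form (1.5) and $\varphi$ is analytic near the spectrum. Such a matrix is a Cauchy integral of $(zG_1-G_2)^{-1}$, so it has the form (2.4). Thus fractional powers, exponentials and spectral projections of these pencils do not help.

## 3. Applications to Control Problems

### 3.1. Standard spectral hypotheses

**Example 3.1.** Let $\nu=2\beta\le1$, $h\le1$ and $M_3=M$. Write the points of $W$ as $(\mu_o,\mu_c/\nu,\mu)$, where $\mu_o,\mu_c,\mu$ stand for the Rayleigh quotients of $M_o,M_c,M$ with respect to $K$. With constants normalized to one, the Poincaré and inverse inequalities read $h^2\le\mu\le1$. If $M_c$ is a boundary mass matrix, the trace inequality reads $\mu_c\le\sqrt\mu$. Table 3.1 lists the resulting values of $\sigma$.

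*Table 3.1: The invariant $\sigma$ when $h^2\le\mu\le1$. The sign $\asymp$ means equality up to absolute factors.*

| Setting | Further hypotheses | $\sigma$ |
|---|---|---|
| Equal regions | $0\le\mu_o=\mu_c\le\mu$ | $\le1/2$ |
| Limited observation | $0\le\mu_o\le\mu=\mu_c$ | $\asymp\min\{\nu^{-1/4},h^{-1}\}$ |
| Boundary control | $\mu_o=\mu,\ 0\le\mu_c\le\sqrt\mu$ | $\asymp\min\{\nu^{-1/3},h^{-1}\}$ |
| Independent regions | $0\le\mu_o,\mu_c\le\mu$ | $\nu^{-1/2}$ |
| Independent definite masses | $h^2\le\mu_o,\mu_c\le1$ | $\sqrt\nu/(\nu+h^2)$ |

To verify the table, note that $w_1/(1+w_1w_2)$ increases with $w_1$ and decreases with $w_2$. In the first row, $\sigma_1\le\sqrt\nu/2$ and $\sigma_2\le1/(2\sqrt\nu)$. In the second and third rows, $\sigma^2$ equals

$$\max_{h^2\le\mu\le1}\frac\mu{\nu+\mu^2}\qquad\text{and}\qquad\max_{h^2\le\mu\le1}\frac{\sqrt\mu}{\nu+\mu^{3/2}},$$

respectively. In the last two rows, $(\sigma_1,\sigma_2)$ equals $(1,1/\nu)$ and $(\nu,1)/(\nu+h^2)$.

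Exchanging $\mu_o$ and $\mu_c$ leaves $\sigma$ unchanged, so limited control and boundary observation are covered as well. Fourth-root upper bounds of the kind in the second row go back to Schiela and Ulbrich [12]. The fourth row shows that the classical $\beta^{-1/2}$ growth for reduced-space conjugate gradients cannot be improved by any block method on that class.

The last row gives an optimality result for Bai's preconditioner.

**Corollary 3.1.** *Consider the class in the last row of Table 3.1, with $\nu\le h^2$, $\sigma\ge150$ and $\varepsilon\le1/\sigma$. The splitting iteration induced by $P_{BCT}$, with Chebyshev acceleration, achieves (1.8) in a number of rounds within an absolute factor of $k_*(W,q,\varepsilon)$.*

*Proof.* After elimination of $f$, a sweep reads

$$u=A^{-1}(g_1-K\lambda),\qquad\lambda\leftarrow B^{-1}(Ku-g_2).$$

This is Richardson's iteration for a system with matrix $I+T$, where $T=B^{-1}KA^{-1}K$.

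Here $t=\sqrt\nu$ and $\sigma\ge\sqrt\nu/(2h^2)$. Definition 1.2 gives $tK\preceq4\sigma A$ and $t^{-1}K\preceq4\sigma B$. Hence $T$ is self-adjoint in the $B$-inner product, with spectrum in $[0,16\sigma^2]$.

After $j$ Chebyshev steps from zero, the errors satisfy

$$\|e_\lambda\|_B\le2e^{-j/(3\sigma)}\|\lambda\|_B,\qquad\|e_u\|_A\le4\sigma\|e_\lambda\|_B.$$

Also $P\preceq(1+4\sigma)\operatorname{diag}(A,B)$. Thus $O(\sigma\ln(\sigma/\varepsilon))=O(\sigma\ln(1/\varepsilon))$ steps suffice, which matches (1.9). □

On this class, solves involving $K$ gain at most a constant factor over mass solves alone. Their advantage in the setting of [1, 17] comes from the additional relation $M_o=M_c$.

### 3.2. The Poisson problem with fixed regions

If $\omega_o=\omega_c$, Theorem 2.1 gives robustness for every Galerkin space. The next theorem shows that no such statement holds when the regions differ by a ball. The spaces in its proof are specially constructed and are not standard finite element spaces.

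**Theorem 3.1.** *Let $\omega_o,\omega_c\subset\Omega$ be nonempty open sets, one of which contains a ball disjoint from the other. Let $M_3=M$. For all $k$ and $q$ there is $\beta>0$ with the following property. For every block method of width $q$ with $k$ rounds, there are a Galerkin basis in $H_0^1(\Omega)$ and a right-hand side of (1.4) for which (1.8), with $t=\sqrt{2\beta}$ and $\varepsilon=1/4$, holds with probability less than $2/3$.*

*Proof.* By the symmetry used in Theorem 2.1, assume that a ball $\mathcal B_2\subset\omega_c$ is disjoint from $\omega_o$. Choose a ball $\mathcal B_1\subset\omega_o$ that is either contained in $\omega_c$ or disjoint from it. Put $\chi=1$ in the first case and $\chi=0$ in the second. Let

$$w'=(1,\ \chi+\tfrac32,\ \tfrac52),\qquad w''=(0,\ T+\tfrac32,\ T+\tfrac32).$$

Then $s^2\ge2T/7$. For large $T$, Theorem 2.2 applies with $t=1$ and $\varepsilon=1/4$, and it fixes $m=4nN$.

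For sufficiently small $\mu>0$, rescaled bump functions provide $\psi_i,\eta_i,\zeta_i$ $(1\le i\le m)$ with disjoint supports, unit Dirichlet energy, and the following properties:

- $\eta_i$ and $\zeta_i$ are supported in $\mathcal B_2$ and have squared $L^2$-norms $6\mu$ and $\mu$;
- if the index $i$ corresponds to $e_1$ or $e_2$, then $\psi_i$ is supported in $\mathcal B_1$ and has squared $L^2$-norm $4\mu$;
- otherwise $\psi_i$ is supported in $\mathcal B_2$ and has squared $L^2$-norm $4T\mu$.

Given $K$ from (2.3), the spectrum of $K'=K-I/4$ lies in $[\frac14,\frac54]$. We may therefore define

$$X=\big(\tfrac15(\tfrac32I-K')\big)^{1/2},\qquad Y=\big(\tfrac15(6K'-\tfrac32I)\big)^{1/2}.$$

These matrices satisfy $X^2+Y^2=K'$ and $6X^2+Y^2=\frac32I$. The basis

$$\varphi_i=\tfrac12\psi_i+\sum_j(X_{ij}\eta_j+Y_{ij}\zeta_j)$$

thus has stiffness matrix $K$. Its mass matrices $M_o,M_c,M$ are $\mu I\otimes D_1$, $\mu I\otimes D_2$, $\mu I\otimes D_3$.

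Take $2\beta=\mu^2$, so that $t=\mu$. The congruence in the proof of Theorem 2.1 transforms this discretization into (2.3) with $t=1$. □

### 3.3. Bilinear elements on the unit square

We finally consider the standard discretization. The regions now depend on $\beta$, and the methods are restricted to subspace methods with nonnegative shifts.

**Example 3.2.** Let $\Omega=(0,1)^2$, let $n$ be odd, and let $\beta=n^{-8}$. Use bilinear elements on a uniform mesh for which $h^{-1}$ is a multiple of $n^2$. Consider the strips

$$\{(x,y)\in\Omega:\ |x-j/n|<n^{-2}\},\qquad0\le j\le n.$$

Let $\omega_o$ be the union of those with odd $j$, and $\omega_c$ the union of those with even $j$. Let $u_*$ be the interpolant of $\sin(n\pi y)$ on the strip $j=1$, and zero on the other strips. Let $g_1$ be its load vector on $\omega_o$, and let $g_2=0$.

Starting from $\mathcal V_0=\operatorname{span}\{g_1\}$, form $\mathcal V_i$ by adjoining one vector $Gv$ or $G^{-1}v$ to $\mathcal V_{i-1}$. Here $v\in\mathcal V_{i-1}$, and $G$ is any nonnegative combination of $K,M,M_o,M_c$; both may be chosen freely at each step. A Krylov method started from zero, with a fixed block preconditioner built from such matrices, uses a bounded number of these steps per iteration. Write $J(f)$ for the discrete cost of a control $f$ and its exact discrete state.

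**Theorem 3.2.** *There are absolute constants $c,n_0>0$ such that, in Example 3.2 with $n\ge n_0$ and $k\le c\beta^{-1/8}$, every $f\in\mathcal V_k$ satisfies*

$$J(f)\ge2\min J\qquad\text{and}\qquad J(f)-\min J\ge\beta^{1/8}J(0).$$

*Proof.* The notation in this proof is local. The letter $C$ denotes absolute constants, and $n$ is large.

*Step 1: reduction to one dimension.* The nodal vector of $\sin(n\pi y)$ is an eigenvector of the one-dimensional stiffness and mass matrices. The ratio of the two eigenvalues is $n^2\kappa$, where $\kappa\to\pi^2$ as $n\to\infty$, uniformly in $h$. All vectors in $\mathcal V_k$ have this dependence on $y$.

Stretch the $x$-interval to $(0,n)$. The mesh size becomes $\delta=nh\le1/n$, and the strips become $I_j=(j-1/n,j+1/n)$, cut off at the endpoints. With $f=n^2F$, the state equation is

$$a(u,v):=\int(u'v'+\kappa uv)=\int_{\omega_c}Fv.$$

For even $j$ put $\Phi_j=n^{-1/2}\|F\|_{L^2(I_j)}$, and let $\Phi^2=\sum\Phi_j^2$. Then $\|F\|_{L^1(I_j)}\le\sqrt2\,\Phi_j$. Up to a constant factor, the cost is

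$$\tilde J(F)=n\|u-u_*\|^2_{L^2(\omega_o)}+2n^{-2}\Phi^2,\qquad\tilde J(0)=2.$$

The element matrix of $a$ has diagonal entries $d=1/\delta+\kappa\delta/3$ and off-diagonal entries $-o$, where $o=1/\delta-\kappa\delta/6$. Define $\tau>0$ by $\cosh\tau\delta=d/o$. Then $\tau\to\pi$ as $n\to\infty$.

On the infinite mesh, the Green's function has nodal values $e^{-\tau|x-x'|}/(2o\sinh\tau\delta)$. By odd reflection, the piecewise bilinear Green's function on $(0,n)$ satisfies

$$|\Gamma|+|\partial_x\Gamma|+|\partial_{x'}\Gamma|\le Ce^{-|x-x'|}.\tag{3.1}$$

For $1\le j<n$, let $\psi_j$ have nodal values $\sinh(\tau(1-|x-j|))/\sinh\tau$ for $|x-j|\le1$, and zero elsewhere. These functions are uniformly Lipschitz, and

$$a(\psi_j,v)=\gamma\big(2v(j)\cosh\tau-v(j-1)-v(j+1)\big),\qquad\gamma=\frac{o\sinh\tau\delta}{\sinh\tau}\asymp1.\tag{3.2}$$

*Step 2: a good control.* Put

$$U=\psi_1+2\cosh\tau\sum_{i=1}^{(n-1)/2}(-1)^{i-1}\psi_{2i}.$$

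By (3.2), $a(U,v)=\sum s_jv(j)$, where the sum is over even $j\ge2$ and $|s_j|\le C$. Moreover, $|U-u_*|\le C/n$ on $\omega_o$.

Choose $F=ns_j/2$ on these intervals $I_j$, and $F=0$ on $I_0$. Then $\Phi^2\le Cn$, and (3.1) gives $|u-U|\le C/n$. Hence, for an absolute constant $C_0\ge2$,

$$\min\tilde J\le C_0/n.\tag{3.3}$$

It remains to prove that $\tilde J(F)>2C_0/n$ for every $F\in\mathcal V_k$.

*Step 3: the elements of $\mathcal V_k$ are localized.* Extend the mesh and the intervals $I_j$ to the whole line. Group the nodes into cells $[2i-1,2i+1)$, and write $\hat v(z)=\sum_iv_iz^i$, where $v_i$ is the vector of values in cell $i$. Each admissible $G$ acts as multiplication by

$$G(z)=G_0+zG_1+z^{-1}G_1^T,$$

where $G_1$ has at most one nonzero entry.

If $G$ is inverted, the coefficient of $K$ or of $M$ is positive. The diagonal and off-diagonal entries $d',o'$ of each of its element matrices then satisfy $d'>|o'|\cosh\delta$.

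We claim that $G(z)$ is then nonsingular for $e^{-2}\le|z|\le e^2$; the argument is that of Combes and Thomas [4]. Otherwise $Gv=0$ has a nonzero solution $v(x)=e^{\theta x}p(x)$, with $\theta\in[-1,1]$ and with $p(x+2)$ a fixed unimodular multiple of $p(x)$. Multiply the equations by $e^{-\theta x}\overline{p(x)}$, sum over a period, and take real parts. Each element contributes at least

$$(d'-|o'|\cosh\delta)\big(|p(x)|^2+|p(x+\delta)|^2\big).$$

Thus $p=0$, which proves the claim.

The determinant and the adjugate of $G(z)$ involve only the powers $z^{-1},1,z$, and $\det G(z)=\det G(1/z)$. The determinant is therefore a multiple of $(1-\alpha z)(1-\alpha/z)$, with $\alpha$ real and $|\alpha|<e^{-2}$.

Let $F\in\mathcal V_k$. Repeat on the line the operations that produced $F$, starting from $g_1$ minus its reflection about zero. This gives an odd, exponentially decaying function $F^\infty$. Periodization commutes with the operations, so $F=\sum_\ell F^\infty(\cdot+2n\ell)$ on $(0,n)$. By induction,

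$$\widehat{F^\infty}(z)=\frac{Q(z)}{\prod_{i=1}^k(1-\alpha_iz)(1-\alpha_i/z)},$$

where $Q$ involves only powers $z^\ell$ with $|\ell|\le k+1$, and $\alpha_i=0$ for a multiplication step.

Multiplication by the Blaschke product $z\prod_i(z-\alpha_i)/(1-\alpha_iz)$ makes this function analytic in the closed unit disc. The product has modulus one on $|z|=1$ and at least $5^{-k-1}$ on $|z|=1/e$.

Put $\phi_i=n^{-1/2}\|F^\infty\|_{L^2(I_{2i})}$ and $\phi^2=\sum\phi_i^2$. Comparing the mean squares on the two circles gives $\sum e^{-2i}\phi_i^2\le25^{k+1}\phi^2$. Since $\phi_{-i}=\phi_i$, we obtain

$$\phi_i\le5^{k+1}e^{-|i|}\phi.$$

Let $R=\lfloor\eta n\rfloor$, where $0<\eta<1/4$ is fixed below, and suppose that $k\le R/7$. Then $\sum_{|i|\ge R/2}\phi_i\le Ce^{-R/4}\phi$. Periodizing and using oddness, we find $\Phi\ge\phi/\sqrt2-Ce^{-R/4}\phi\ge\phi/2$, and hence

$$\sum_{j\ge R}\Phi_j\le Ce^{-R/4}\Phi.\tag{3.4}$$

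*Step 4: a localized control has large cost.* Suppose that $\tilde J(F)\le2C_0/n$. Then $\Phi^2\le C_0n$. From (3.1) and (3.4),

$$\|F\|_{L^1(\omega_c)}\le C\sqrt{Rn},\qquad|u(2R)|\le Cne^{-R/4}.$$

The function $Z=\sum_{i=0}^{R-1}(-1)^i\psi_{2i+1}$ vanishes at the even integers, so $|Z|\le C/n$ on $\omega_c$. Test the state equation with $Z$. By (3.2), the values of $u$ at even integers telescope, and we obtain

$$\Big|\sum_{i=0}^{R-1}(-1)^iu(2i+1)\Big|\le C\sqrt{R/n}+Cne^{-R/4}.\tag{3.5}$$

Let $\bar u_j$ be the mean of $u$ on $I_j$. By (3.1),

$$\sum_j|\bar u_j-u(j)|\le\frac Cn\|F\|_{L^1(\omega_c)}\le C\sqrt{R/n}.\tag{3.6}$$

On the other hand, the bound on the cost gives $(\bar u_1-1)^2+\sum_{i=1}^{R-1}\bar u_{2i+1}^2\le C_0/n$. Therefore

$$\Big|\sum_{i=0}^{R-1}(-1)^i\bar u_{2i+1}-1\Big|\le\sqrt{C_0R/n}.\tag{3.7}$$

Combining (3.5)–(3.7) yields $1\le C\sqrt\eta+Cne^{-R/4}$. This is false if $\eta$ is a sufficiently small absolute constant and $n$ is large. In view of (3.3), the theorem follows with $c=\eta/8$. □

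## 4. Conclusion

For symmetric positive definite $K$ and convex spectral hypotheses imposed up to a factor two, one number $\sigma$ decides whether a robust block method exists. When $\sigma$ is large, it also determines the worst-case number of block solves up to an absolute factor. A weighted block-diagonal preconditioner attains this number, and Bai's block-counter-triangular preconditioner attains it in the setting of Corollary 3.1.

These are worst-case statements. A particular geometry can be easier, as the eigenvalue clustering in [9] illustrates. The lower bounds also leave room for methods that read matrix entries, use the mesh hierarchy or introduce operators outside the given blocks. We have not determined the best exponent for bilinear elements on the unit square with arbitrary regions; the exponent $1/8$ in Theorem 3.2 is only a lower bound.
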